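\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\USW}{\texttt{USW}\xspace}
\newcommand{\maxUSW}{\texttt{maxUSW}\xspace}
\newcommand{\maxNSW}{\texttt{maxNSW}\xspace}
\newcommand{\SPOC}{\textrm{SPOC}\xspace}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\hgt}{\mathrm{ht}}

\begin{document}
\title{Exponential Communication Lower Bounds for\\ Dichotomous Preferences over Item Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
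\maketitle

\begin{abstract}
An agent with binary $\SPOC_k$ preferences has a list of disjoint complementary bundles of at most $k$ items, and values a set of items by the matroid rank of the listed bundles inside it. Pyne, Viswanathan, Yang and Zick efficiently compute a $\frac1k$-\maxUSW allocation for such agents, and show that beating $\frac{3555}{3556}$ is NP-hard. We prove, with no complexity assumption, that $\frac1k$ is optimal up to a large absolute constant $C$. For every sufficiently large fixed $k$, with $\mathrm{poly}(k)$ agents and $m$ items, any randomized protocol that finds a $\frac Ck$-\maxUSW allocation exchanges $2^{\Omega(m)}$ bits. The same holds for approximating the Nash welfare within a factor of $\frac kC$, even after adding $o(m)$ to every utility. We match this up to a constant by lowering the polynomial-time Nash factor, with additive term $1$, from $k^2+1$ to $k+1$.

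For any fixed number $n\ge2$ of agents, any $\epsilon>0$ and large enough constant $k$, we show that $2^{\Omega(m)}$ bits are needed to improve the trivial ratio $\frac1n$ by $\epsilon$. Even two agents with complementary pairs need $2^{\Omega(m)}$ bits to reach some constant ratio below $1$.
\end{abstract}

\section{Introduction}
This paper asks how well welfare can be approximated under \emph{Submodular Preferences Over Complements} (\SPOC), a model introduced by Pyne, Viswanathan, Yang and Zick~\cite{PVYZ26}. A binary \SPOC valuation has two ingredients: a list of disjoint bundles that are useful only when complete, and a matroid on that list.

\paragraph{Eliciting preferences.} A registrar who assigns course seats must learn what students want before optimizing anything. Neither ingredient makes this hard by itself. If students are additive over their listed bundles, they can hand in their lists. If all listed bundles are single items, polynomially many value queries suffice to maximize the utilitarian and Nash welfare exactly~\cite{BEF21,BCIZ21}.

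\paragraph{Known guarantees.} For bundles of at most $k$ items, \cite{PVYZ26} approximate the utilitarian welfare within $\frac1k$, and the Nash welfare within $k^2+1$ once $1$ is added to each utility. Their hard instances have short descriptions, so a registrar with enough computing power could solve them exactly.

How much better could these guarantees be, if computation were free and agents answered any question put to them?

\subsection{Our contribution}
We show that the utilitarian guarantee can improve by at most a constant factor, and that the right Nash factor is $\Theta(k)$ (see Table~\ref{tab}). Our lower bounds apply to randomized protocols, with public complements lists and with every complement of size exactly $k$. Each is of the form $2^{\Omega(m)}$ for fixed $n$ and $k$. This is the largest possible order, since $2^{O(m)}$ bits describe all valuations.

We begin with few agents. Two agents with complementary pairs admit no approximation scheme with subexponential communication (Theorem~\ref{thm:pairs}). For any fixed $n$, the best achievable ratio tends to exactly $\frac1n$ as $k$ grows (Theorem~\ref{thm:few}). This is the ratio obtained by giving all items to the agent who values them most.

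Our main result (Theorem~\ref{thm:main}) concerns large $k$ and $\mathrm{poly}(k)$ agents. It rules out a utilitarian ratio of $\frac Ck$, and a Nash factor of $\frac kC$ with any additive term $o(m)$. The absolute constant $C$ is very large, so the theorem is an asymptotic statement about $k$. It also gives a fully exponential query bound for approximating $(k+1)$-matroid intersection within $\frac Ck$ (Corollary~\ref{cor:mi}). The main step is a constraint system with exponentially many solutions, in which almost all the constraints that any assignment satisfies are explained by a few members of a fixed family of nearly disjoint clusters.

Finally, a local search with item prices attains the Nash factor $k+1$ with additive term $1$ (Theorem~\ref{thm:nash}).

\begin{table}[t]
\centering\small
\caption{Results for binary $\SPOC_k$ valuations. Algorithms run in polynomial time.}\label{tab}
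\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
\textbf{Objective} & \textbf{Needs $2^{\Omega(m)}$ bits} & \textbf{Algorithm}\\
\midrule
\maxUSW, $n=k=2$ & $1-\epsilon_0$ for some $\epsilon_0>0$ & $1/2$\\
\maxUSW, fixed $n$ & $1/n+\epsilon$ for $k\ge k(n,\epsilon)$ & $1/n$\\
\maxUSW, $n=\mathrm{poly}(k)$ & $C/k$ for large $k$ & $1/k$ \cite{PVYZ26}; see also Section~\ref{sec:related}\\
\maxNSW, $n=\mathrm{poly}(k)$ & $(k/C,\,o(m))$ for large $k$ & $(k+1,1)$, improving $(k^2+1,1)$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related work}\label{sec:related}
Nisan~\cite{Nis02} shows that beating $\frac1n$ takes exponential communication for general valuations; the complementary bundles in his instances grow with $m$. Dobzinski and Vondr\'ak~\cite{DV13} prove constant-factor communication bounds for submodular valuations. We reduce from set disjointness, as they do.

Maximizing \USW for $\SPOC_k$ agents is a $(k+1)$-matchoid problem. For the related $k$-dimensional matching problem, Lee, Svensson and Thiery~\cite{LST24} and Minzer and Zheng~\cite{MZ25} prove hardness factors of about $k/12$ and $k/8$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We borrow the affine-plane gadget of \cite{LST24} and the sparsification of \cite{LM24,LST24}. Exponential query bounds are known for \emph{exact} $3$-matroid intersection~\cite{DKS24}.

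The closest work is \cite{Set26}, which shows that $(\frac14+o(1))k$ is the best factor achievable with polynomially many independence queries for $k$-matroid intersection and $k$-matchoid. In particular, the ratio $(4-o(1))/k$ is achievable for $\SPOC_k$ agents. Its lower bound hides a secret among superpolynomially many candidates by placing a Balcan--Harvey matroid~\cite{BH18} on a system of tests, and our main proof has the same outline. The constant in \cite{Set26} is sharp and ours is not. On the other hand, our bound is $2^{\Omega(m)}$, it holds for arbitrary communication, and it holds when each agent's complements are pairwise disjoint.

A fully exponential bound requires a test system of linear size. We obtain one from a Tanner code~\cite{Tan81} on a high-dimensional expander. Labelings that pass an agreement test on such a complex with small probability are known to yield locally consistent short lists, which need not come from a global labeling~\cite{BM24,DD24}. Special complexes avoid this obstruction~\cite{BLM24,DDL24}. We instead show that the list systems themselves form clusters, for which spectral expansion suffices.

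\section{Preliminaries}
There are $n$ agents and a set $G$ of $m$ items. A \emph{binary $\SPOC_k$} agent $i$ has a list $\mathcal L_i$ of pairwise disjoint nonempty bundles of size at most $k$, called \emph{complements}, and a matroid on $\mathcal L_i$ with rank function $\rk_i$. The agent's valuation is $v_i(S)=\rk_i(\{T\in\mathcal L_i:T\subseteq S\})$. Padding a complement with new items that appear in no other complement does not change the attainable utilities. We may therefore take all complements in our instances to have size exactly $k$.

An allocation $X=(X_1,\dots,X_n)$ consists of disjoint bundles. It is $\alpha$-\maxUSW if $\USW(X)=\sum_iv_i(X_i)$ is at least $\alpha$ times the optimum. Let \maxNSW be the largest attainable geometric mean of the utilities. Following \cite{PVYZ26}, $X$ is an \emph{$(\alpha,\beta)$-approximation} to \maxNSW if
\[
\alpha\Big(\prod_i(v_i(X_i)+\beta)\Big)^{1/n}\ge\maxNSW .
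\]

\paragraph{Protocols.} The lists are public, and only agent $i$ knows $\rk_i$. Agents write on a shared blackboard and may use shared randomness. On every instance, they must output an allocation with the required guarantee with probability at least $\frac23$. A value query costs $O(\log m)$ bits, so our bounds apply to value queries too. ``Needs $2^{\Omega(m)}$ bits'' means at least $2^{cm}$ bits for infinitely many $m$, where $c>0$ may depend on $n$, $k$ and $\epsilon$.

\begin{lemma}[Chakrabarti, Khot and Sun~\cite{CKS03}]\label{lem:disj}
Fix $n\ge2$, and let player $i$ hold a subset $Z_i$ of a finite set $Z^*$. Distinguishing the following cases with probability $\frac23$ takes $\Omega(|Z^*|)$ bits.
\textnormal{\textsc{Yes}:} the sets have a common element.
\textnormal{\textsc{No}:} the sets are pairwise disjoint.
\end{lemma}

Each of our reductions has $|Z^*|=2^{\Omega(m)}$, builds $\rk_i$ from $Z_i$ alone, and creates a welfare gap between the two cases. The players decide the case by running the allocation protocol and announcing their utilities. The matroids come from the following form of the construction of Balcan and Harvey~\cite{BH18}, whose proof is in the appendix.

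\begin{lemma}\label{lem:BH}
Let $R\ge\sigma\ge1$ be integers. Let $(E_z)_{z\in Z}$ be subsets of a finite set $E$, any two of which share at most $\kappa$ elements. Suppose that $\kappa\le2\sigma-R$ or $\kappa\le\sigma^2/(6R)$. Then for every $Z_i\subseteq Z$ there is a matroid on $E$ of rank at most $R$ such that
\begin{enumerate}[(a),nosep]
\item $\rk(E_z)\le\sigma$ for every $z\notin Z_i$;
\item $\rk(S)=\min\{|S|,R\}$ for every $z\in Z_i$ and $S\subseteq E_z$.
\end{enumerate}
\end{lemma}

\section{Welfare-Maximizing Allocations for Few SPOC Agents}
\begin{theorem}\label{thm:pairs}
There is an $\epsilon_0>0$ such that finding a $(1-\epsilon_0)$-\maxUSW allocation for two binary $\SPOC_2$ agents needs $2^{\Omega(m)}$ bits.
\end{theorem}

\begin{theorem}\label{thm:few}
For every $n\ge2$, $\epsilon\in(0,1)$ and sufficiently large fixed $k$, finding a $(\frac1n+\epsilon)$-\maxUSW allocation for $n$ binary $\SPOC_k$ agents needs $2^{\Omega(m)}$ bits.
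\end{theorem}

Both proofs use expander codes~\cite{SS96}. A string that satisfies most checks of such a code need not be near a codeword. It is enough for us that these strings form well-separated clusters.

\begin{lemma}\label{lem:code}
There is a $\rho\in(0,1)$ such that for all large even $L$ there are $L/2$ parity checks on $L$ bits, with $16$ bits per check and $8$ checks per bit, that have the following property. For every $\eta>0$, the set $Z^*$ of codewords extends to a set $Z\subseteq\{0,1\}^L$ with pairwise distances above $\rho L$, such that every string violating at most $\eta L$ checks is within distance $\eta L$ of $Z$.
\end{lemma}
\begin{proof}
For some $\rho>0$, a random system with these degrees is with high probability such that any $j\le\rho L$ bits meet at least $6j$ checks~\cite[Ch.~8]{RU08}. They then meet at least $4j$ checks exactly once. So two strings at distance $j\le\rho L$ differ on at least $4j$ checks, and distinct codewords are more than $\rho L$ apart. Extend $Z^*$ to a maximal set $Z$ of strings that each violate at most $\eta L$ checks and are pairwise more than $\rho L$ apart. Any string violating at most $\eta L$ checks is at some distance $j\le\rho L$ from a member of $Z$, and $4j\le2\eta L$.
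\end{proof}

Note that $|Z^*|\ge2^{L/2}$. Both constructions below have $m=O(L)$.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Put $\xi=\rho/25$ and $\eta=9\xi$. Write each check as $2^{15}$ clauses, so that each bit occurs in $2^{18}$ clauses. Each agent's matroid is a direct sum of parts of the following kinds. The first is the classical ring gadget for $3$-dimensional matching~\cite{GJ79}.

\emph{Slots.} Bit $p$ has a ring of $h=2^{19}+2$ slots $j\in\mathbb Z_h$, with items $b_{p,j},t^0_{p,j},t^1_{p,j}$. Slot $j$ is a rank-one part with two complements: $\{b_{p,j},t^1_{p,j}\}$, called state $0$, and $\{b_{p,j+1},t^0_{p,j}\}$, called state $1$. Odd slots belong to agent $1$ and even slots to agent $2$.

\emph{Clauses.} Each occurrence of $p$ in a clause gets its own odd slot $j\ne1$. A clause is a rank-one part of agent $2$. For each of its bits $p$ it has the complement $\{t^x_{p,j}\}$, where $x$ is the value of $p$ that satisfies the clause.

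\emph{Private parts.} Agent $1$ has the complements $\{t^x_{p,2}\}$ and agent $2$ has the complements $\{t^x_{p,1}\}$, indexed by $(p,x)\in[L]\times\{0,1\}$. On these, agent $i$ uses the matroid of Lemma~\ref{lem:BH} with $E_z=\{(p,z_p):p\in[L]\}$, $R=L$, $\sigma=\lceil(1-\rho/2)L\rceil$ and $\kappa=(1-\rho)L$.

Each agent's complements are pairwise disjoint. The welfare is at most $W=(h+2^{14}+2)L$. In the \textsc{Yes} case, with common codeword $z$, put all slots of ring $p$ in state $z_p$. This leaves every $t^{z_p}_{p,j}$ free, and the welfare is $W$.

In the \textsc{No} case, suppose that the welfare is at least $W-\xi L$. Fix a largest independent set of owned complements for each agent. At most $\xi L$ slots and clauses are unserved, and each private part contributes at least $(1-\xi)L$. Call a ring \emph{intact} if all its slots are served. In an intact ring, state $1$ at slot $j$ forces state $1$ at slot $j+1$. So all slots have one state $y_p$, and they use up all items $t^{1-y_p}_{p,j}$. Set $y_p$ arbitrarily on the other rings.

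A served clause whose rings are all intact is satisfied by $y$. Hence $y$ violates at most $9\xi L$ checks, and is within $9\xi L$ of some $z\in Z$. Some agent $i$ has $z\notin Z_i$. That agent's private part holds at most $2\xi L+9\xi L$ elements outside $E_z$, so it contributes at most $\sigma+11\xi L<(1-\xi)L$ for large $L$. This is a contradiction, and $\epsilon_0=\xi L/W$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
A \emph{$\gamma$-disperser of degree $\Delta$} is a family of $L$ subsets of $[L]$, each of size at most $\Delta$, such that each point lies in at most $\Delta$ of them and any $\gamma L$ of them cover all but fewer than $\gamma L$ points. For $\Delta$ large in terms of $\gamma$, taking $\Delta$ random permutations gives one, since the failure probability is at most $4^L(1-\gamma)^{\gamma\Delta L}$.

Let $(O_p)$ be a $\gamma_1$-disperser of degree $\Delta$, where $\gamma_1=\min\{\rho,\epsilon^2/54\}$. Let $(Q_p)$ be a $\gamma_2$-disperser of constant degree, where $\gamma_2=\epsilon/(36\Delta2^\Delta)$. Put $\eta=16\gamma_2$. Let $W_p$ consist of $O_p$ and all bits of all checks that meet $Q_p$. An \emph{option} is a pair $(p,w)$, where $w$ is the restriction of a codeword to $W_p$. Its \emph{output} is $(p,w|_{O_p})$.

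Each agent has one complement for each option. Whenever options of two different agents disagree on a bit, we put a new item in those two complements, in the spirit of~\cite{FGLSS96}. Each list is then pairwise disjoint, and the sizes are bounded in terms of $n$ and $\epsilon$. Pad them to $k$.

Let $E$ be the set of all pairs $(p,o)$ with $o\in\{0,1\}^{O_p}$, and let $E_z=\{(p,z|_{O_p}):p\in[L]\}$. Distinct members of $Z$ differ on more than $\gamma_1L$ bits, so two sets $E_z$ share at most $\gamma_1L$ elements. Apply Lemma~\ref{lem:BH} with $R=L$ and $\sigma=\lceil\epsilon L/3\rceil$. Agent $i$'s rank of a set of options is the rank of their outputs; this is again a matroid rank function.

In the \textsc{Yes} case, every agent takes the $L$ options of the common codeword, and the welfare is $nL$. In the \textsc{No} case, we claim that at most one agent has utility above $\epsilon L$. The welfare is then less than $(\frac1n+\epsilon)nL$, as required.

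Suppose that two agents exceed $\epsilon L$. Each owns options with at least $\epsilon2^{-\Delta}L\ge\gamma_2L$ different indices $p$. Call a bit \emph{central} if each of the two owns an option whose set $Q_p$ contains it. At most $2\gamma_2L$ bits are not central. On a bit that both agents assign, all their options agree. Let $y$ take these common values, and be arbitrary elsewhere. A check with a central bit is fully assigned by both agents, so $y$ satisfies it. Thus $y$ violates at most $\eta L$ checks, and is within $\eta L$ of some $z\in Z$.

At most $18\gamma_2L$ bits are not central or differ between $y$ and $z$. An output of either agent lies in $E_z$ unless its set $O_p$ contains such a bit. One of the two agents has $z\notin Z_i$, and so has utility at most $\sigma+18\gamma_2\Delta2^\Delta L\le\epsilon L$ for large $L$. This proves the claim.
\end{proof}

\section{Approximating the Welfare for Many SPOC Agents}\label{sec:many}
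\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for every sufficiently large $k$ there is an $n\le k^{373}$ with the following property. For $n$ binary $\SPOC_k$ agents, each of these tasks needs $2^{\Omega(m)}$ bits:
\begin{enumerate}[(a),nosep]
\item finding a $\frac Ck$-\maxUSW allocation;
\item finding a $(\frac kC,\beta)$-approximation to \maxNSW, for any nonnegative $\beta=o(m)$.
\end{enumerate}
\end{theorem}

Throughout this section, $q$ is a sufficiently large prime, $\F=\F_q$ and $r=710$. Consider $\F$-valued variables, split into $r$ groups of size $V$. A \emph{test} picks one variable from each group. It has $q^{372}$ \emph{views}, indexed by $\F^{372}$, and each view gives a value to each of the $r$ variables. A view \emph{agrees} with an assignment $f$ if $f$ gives the same $r$ values.

\begin{proposition}\label{prop:tests}
Fix $q$ and a constant $\Gamma$. For infinitely many $V$ there are a distribution over tests, sets $Z^*\subseteq Z$, and a relation ``this view of this test \emph{belongs} to $z\in Z$'' such that:
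\begin{enumerate}[(a),nosep]
\item each variable of a random test is uniform in its group, $|Z^*|\ge2^{\Omega(V)}$ and $|Z|\le2^{V/\Gamma}$;
\item for each $z\in Z^*$ there is an assignment $f_z$ such that every test has a designated view, its \emph{$z$-view}, that agrees with $f_z$ and belongs to $z$;
\item for $z\ne z'$, a uniform view of a random test belongs to both with probability at most $2q^{-488}$;
\item for each assignment $f$ there is a set $Z(f)\subseteq Z$ of size at most $q^{56}$ such that a random test is \emph{$f$-exceptional} with probability at most $q^{-3}$. Here a test is $f$-exceptional if one of its views agrees with $f$ and belongs to no member of $Z(f)$.
\end{enumerate}
\end{proposition}

We first deduce the theorem, and then prove the proposition in Sections~\ref{sec:cluster} and~\ref{sec:tests}.

\subsection{From Tests to Allocations}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
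Choose a prime $q$ with $k/2\le rq\le k$. Put
\[
B=\lfloor V/(8r)\rfloor,\qquad n=q^{373},\qquad u=Bq^{-372},\qquad R=\lceil u/2\rceil,\qquad \sigma=\lceil Rq^{-57}\rceil .
\]
\emph{Items and lists.} For each \emph{color} $c\in\F$, sample $B$ tests independently. Give each test $\tau$ an independent uniform shift $g_\tau\in\F^{372}$. Discard every test that shares a variable with another sampled test of its color.

Each variable $x$ has a plane $\{x\}\times\F^2$ of items. Consider a view of a surviving test of color $c$ that gives the value $a_x$ to each of its variables $x$. Its complement is the union of the $r$ lines $\{(x,j,a_xj+c):j\in\F\}$, padded to size $k$. The agents are the pairs $(c,g)\in\F\times\F^{372}$. Agent $(c,g)$ lists view $g+g_\tau$ of every surviving test $\tau$ of color $c$. These tests share no variables, so each list is pairwise disjoint. We have $m=\Theta(V)$ and $R=\Theta(m)$.

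We claim that for $\Gamma$ large in terms of $q$, and $V$ large, some sample satisfies the following.
\begin{enumerate}[(i),nosep]
\item For each $z\in Z^*$, every agent lists at least $R$ $z$-views.
\item For $z\ne z'$, every agent lists at most $8q^{-116}R$ views that belong to both.
\item For each assignment $f$, at most $rV$ sampled tests are $f$-exceptional.
\end{enumerate}
A test is discarded with probability at most $rB/V\le\frac18$. By Markov's inequality and independence of the colors, with probability at least $2^{-q}$ every color keeps $3B/4$ tests. Given this, the count in (i) is binomial over the shifts, with mean at least $3u/4$. The count in (ii) is at most a binomial variable with mean at most $2q^{-488}B\le4q^{-116}R$. By Chernoff's bound, either count violates its bound with probability $e^{-\Omega(V)}$, where the constant depends only on $q$. For large $\Gamma$, the union bound over agents and members of $Z$ tends to $0$. Finally, (iii) fails with probability at most $q^{rV}\binom{qB}{rV}q^{-3rV}\le q^{-rV}$. This proves the claim, and we fix such a sample.

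\emph{Matroids.} For agent $i$, let $E_z$ be the set of listed views that belong to $z$. Since $8q^{-116}R\le\sigma^2/(6R)$, Lemma~\ref{lem:BH} turns $Z_i\subseteq Z^*$ into a matroid on $\mathcal L_i$.

\textbf{Case 1: \textnormal{\textsc{Yes}}.} Let $z$ be the common element. If two surviving tests share a variable, their $z$-views use lines with the same slope and different intercepts. So all $z$-views are disjoint, and by (i) every agent can get utility $R$.

\textbf{Case 2: \textnormal{\textsc{No}}.} Take any allocation, and select a largest independent set of owned complements for each agent. Lines with different slopes meet, so all selected views agree with one assignment $f$. Two views of one test share the items $(x,0,c)$, so at most one view per test is selected. By (iii), all but $rV$ selected views belong to some $z\in Z(f)$. For a fixed $z$, at most one agent has $z\in Z_i$. That agent selects at most $R$ views, and each other agent selects at most $\sigma$ views belonging to $z$. Using $nu=qB$, for large $V$ we get
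\[
\USW\le rV+q^{56}(n\sigma+R)\le16r^2B+3B\le\frac{34r^2}{q}\,nR\le\frac{68r^3}{k}\,nR .
\]

Let $C=69r^3$. In Case~1, a $\frac Ck$-\maxUSW allocation has welfare at least $\frac CknR$. By the AM--GM inequality, a $(\frac kC,\beta)$-approximation has welfare at least $\frac CknR-n\beta$. Since $\beta=o(R)$, both quantities exceed the bound of Case~2. Lemma~\ref{lem:disj} completes the proof.
\end{proof}

\begin{corollary}\label{cor:mi}
For every sufficiently large fixed $k$, a randomized $\frac Ck$-approximation for unweighted $(k+1)$-matroid intersection on a ground set $E$ needs $2^{\Omega(|E|)}$ independence queries, even when $k$ of the matroids are explicit partition matroids.
\end{corollary}
\begin{proof}
Let $E$ be the disjoint union of the lists above, so $|E|=O(m)$. Classify plane items by the group of $x$ and the coordinate $j$, and padding items by their position in the padding. Each complement has one item from each of the $k$ classes, so disjointness is described by $k$ partition matroids. The last matroid is the direct sum of the agents' matroids, and a query to it costs $n$ bits.
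\end{proof}

\subsection{Clustering on a High-Dimensional Expander}\label{sec:cluster}
Let $\cF$ be a family of sets of equal size, called \emph{faces}. Draw a uniform $F\in\cF$, and then a uniform sequence $p_1,\dots,p_d$ of distinct vertices of $F$. Write $p_I=(p_i)_{i\in I}$.

\begin{lemma}[\cite{LSV05,DK17,DD19}]\label{lem:hdx}
For every $d$ and $\lambda>0$ there are constants $D\ge d$ and $\Delta$, and arbitrarily large families $\cF$ of $D$-element faces with each vertex in at most $\Delta$ faces, such that the following holds. For disjoint $I,J,J'\subseteq[d]$, conditioned on any value of $p_I$, any real functions of $p_J$ and of $p_{J'}$ have correlation at most $\lambda$ in absolute value.
\end{lemma}

For singletons $J,J'$, this is two-sided link expansion of a skeleton of a Ramanujan complex~\cite{LSV05,DK17}. The general case loses a factor $|J||J'|\le d^2$ in $\lambda$~\cite{DD19}, as one sees by applying the law of total covariance to one vertex at a time. We prove the following consequence in the appendix.

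\begin{lemma}\label{lem:blocks}
Let $I,J_1,\dots,J_N\subseteq[d]$ be disjoint, and let $\xi$ be a random vector with $\|\xi\|_2\le1$, jointly distributed with $p_1,\dots,p_d$. Then
\[
\frac1N\sum_{j=1}^N\E\,\big\|\E[\xi\mid p_I,p_{J_j}]-\E[\xi\mid p_I]\big\|_2^2\le\frac1N+\lambda .
\]
\end{lemma}

\paragraph{The code.} Place one symbol from $\F$ on each pair $(F,\{p,p'\})$, where $p,p'$ are distinct vertices of the face $F$. If vertex $p$ is involved in $n_p$ symbols, fix a linear code on them with codimension at most $n_p/4$ and distance at least $n_p/8$. The Gilbert--Varshamov bound provides one when $q>2^{16}$ and $d>16$. The words of this code are the \emph{labels} of $p$.

Labels of $p$ and $p'$ are \emph{compatible} if they agree on all symbols that involve both vertices. A labeling of a set of vertices is \emph{valid} if its labels are pairwise compatible. A \emph{codeword} is a valid labeling of all vertices. The local codes impose at most half as many equations as there are symbols, so there are at least $q^{|\cF|/2}$ codewords. Given $p_1=p$, the symbol $(F,\{p,p_2\})$ is uniform among those involving $p$. Hence
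\begin{equation}\label{eq:dist}
\text{two distinct labels of $p$ differ on a symbol involving $p_2$ with probability at least $\tfrac18$.}
\end{equation}

\paragraph{The agreement test.} A \emph{strategy} gives each face a distribution over its valid labelings. For parameters $2s\le t\le d$, write
\[
A=(p_1,\dots,p_s),\qquad A'=(p_{s+1},\dots,p_{2s}),\qquad\omega=(p_1,\dots,p_t).
\]
Let $F'$ be a fresh uniform face containing $\omega$. Draw labelings $\psi$ of $F$ and $\psi'$ of $F'$ independently from the strategy. Put $\delta=q^{-28}$, $\ell=\delta^{-2}$ and $\varepsilon=q^{-600}$. A \emph{cluster} $z$ specifies, for each value of $A$, a set $z_A$ of at most $\ell+1$ labelings of $A$.

\begin{lemma}\label{lem:cluster}
For suitable constants $s,t,d,\lambda$ and all large $\cF$ as in Lemma~\ref{lem:hdx}, there are families of clusters $Z^*\subseteq Z$, both of size $2^{\Theta(|\cF|)}$, such that:
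\begin{enumerate}[(a),nosep]
\item for each $z\in Z^*$ there is a codeword $y$ with $y|_A\in z_A$ for all $A$;
\item $\Pr[z_A\cap z'_A\ne\emptyset]\le\varepsilon$ for all distinct $z,z'\in Z$;
\item for each strategy there is a set $Z'\subseteq Z$ with $|Z'|\le\ell$ and
\[
\Pr\Big[\psi|_\omega=\psi'|_\omega\ \text{ and }\ \psi|_A\notin\bigcup_{z\in Z'}z_A\Big]\le7\delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta'=\varepsilon/(\ell+1)^2$, $\eta=3^{-\ell-1}\eta'$ and $\zeta=\eta/(6\ell^2)$. We choose $s,t,d,1/\lambda$ in this order, each sufficiently large given the earlier ones.

\medskip\noindent\textbf{Step 1: short lists make compatibility a matching.}
Suppose that each vertex has a list of at most $2\ell$ labels. Call $(A,A')$ \emph{rigid} if, for each vertex $p$ of either tuple, any two listed labels of $p$ differ on a symbol involving a vertex of the other tuple. Fix $p$ and two of its labels. Applying \eqref{eq:dist} and Lemma~\ref{lem:hdx} to one vertex of the other tuple at a time, this pair fails with probability at most $(7/8)^s+s\lambda$. Thus
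\[
\Pr[(A,A')\text{ is not rigid}]\le2s(2\ell)^2\big((7/8)^s+s\lambda\big)\le\eta .
\]
Call labelings of $A$ and $A'$ \emph{partners} if each label of one is compatible with each label of the other. On a rigid pair, a labeling has at most one partner made of listed labels.

\medskip\noindent\textbf{Step 2: systems and their heights.}
A \emph{system} $P$ specifies a set $P_A$ of at most $\ell$ labelings for each $A$, using at most $\ell$ labels at each vertex in total. Its \emph{boundary} $\partial P$ is the probability that some member of $P_A$ has no partner in $P_{A'}$, or vice versa. Set operations on systems are taken tuple by tuple.

Apply Step~1 to the labels used by two systems $P$ and $Q$. On a rigid pair, the partner relation is a matching between $P_A\cup Q_A$ and $P_{A'}\cup Q_{A'}$. If it maps $P_A$ onto $P_{A'}$ and $Q_A$ onto $Q_{A'}$, it does the same for their intersection and difference. Therefore
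\begin{equation}\label{eq:uncross}
\partial(Q\cap P),\ \partial(Q\setminus P)\le\partial P+\partial Q+\eta .
\end{equation}
Likewise, $|P_A|=|P_{A'}|$ with probability at least $1-\partial P-\eta$. With $\pi_j=\Pr[|P_A|=j]$, Lemma~\ref{lem:hdx} bounds this probability by $\sum_j(\pi_j^2+\lambda\pi_j)\le\max_j\pi_j+\lambda$. Define the \emph{height} $\hgt(P)$ to be a most likely value of $|P_A|$. Then
\begin{equation}\label{eq:height}
\Pr[|P_A|\ne\hgt(P)]\le\partial P+2\eta .
\end{equation}

\medskip\noindent\textbf{Step 3: uncrossing.}
Call $P$ \emph{tight} if $\hgt(P)\ge1$ and $\partial P\le2\eta\,3^{\ell-\hgt(P)}$. For tight systems, and for the intersection or difference of two of them, the probability in \eqref{eq:height} is at most $\eta'<\frac13$. So heights add whenever one such system is the disjoint union of two others. An \emph{atom} is a tight system that is not a disjoint union of two tight systems. Every tight system is then a union of at most $\ell$ atoms.

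Let $P,Q$ be atoms with $\hgt(P)\ge\hgt(Q)$. We claim that $Q\cap P$ or $Q\setminus P$ has height $0$. Otherwise both have height between $1$ and $\hgt(Q)-1$. By \eqref{eq:uncross}, both have boundary at most $2\eta\,3^{\ell-\hgt(Q)+1}$. So both are tight, which is impossible as $Q$ is an atom.

Go through all atoms in order of nonincreasing height, and keep an atom if its intersection with every atom kept so far has height $0$. Two kept atoms intersect at a random $A$ with probability at most $\eta'$. By the claim, every atom $Q$ has a kept atom $P$, which we call its \emph{host}, with $\Pr[Q_A\not\subseteq P_A]\le\eta'$.

\medskip\noindent\textbf{Step 4: the clusters.}
The restrictions of a codeword form a system with boundary $0$ and height $1$, which is an atom. Let two distinct codewords differ on the vertex set $S$, and let $\mu=\Pr[p_1\in S]>0$. By \eqref{eq:dist},
\[
\mu/8\le\Pr[p_1,p_2\in S]\le\mu^2+\lambda\mu ,
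\]
so $\mu\ge\frac18-\lambda>\eta'$. The intersection of their atoms therefore cannot have height $1$. It has height $0$, so the codewords coincide on $A$ with probability at most $\eta'$.

No atom hosts $\ell+1$ codewords, since it would then contain $\ell+1$ labelings of $A$ with probability at least $1-(\ell+1)^2\eta'>0$. For each kept atom that hosts a codeword, pick one such codeword and add all its restrictions to the atom. These enlarged atoms form $Z^*$. Together with the other kept atoms they form $Z$. Then (a) holds, and (b) holds because $3\eta'\le\varepsilon$. We have $|Z^*|\ge q^{|\cF|/2}/\ell$. Also $|Z|\le2^{O(|\cF|)}$, as there are only $O(|\cF|)$ labeled $s$-tuples.

\medskip\noindent\textbf{Step 5: a strategy gives short lists.}
Fix a strategy. Call $\psi|_\omega$ \emph{heavy} if its conditional probability given $\omega$ is at least $\delta$. Given $\omega$, the labelings $\psi|_\omega$ and $\psi'|_\omega$ are independent and identically distributed. So they are equal and not heavy with probability at most $\delta$.

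Let $K_p$ be the set of values of $\psi(p_1)$ that have probability at least $\delta/2$ given $p_1=p$. Define $K_A$ in the same way for $\psi|_A$ given $A$. These sets have size at most $2/\delta\le\ell$.

Apply Lemma~\ref{lem:blocks} with $I=\{1\}$ or $I=[s]$, with $\xi$ the indicator vector of $\psi|_{p_I}$, and with $N=\lfloor d/t\rfloor$ blocks of size $t-|I|$, the first being $[t]\setminus I$. By symmetry, all $N$ terms are equal. If $\psi|_\omega$ is heavy and $\psi|_{p_I}\notin K_{p_I}$, the vectors $\E[\xi\mid\omega]$ and $\E[\xi\mid p_I]$ differ by at least $\delta/2$ in some coordinate. This event therefore has probability at most $4\delta^{-2}(1/N+\lambda)\le\delta/(t+1)$.

Let $H$ be the event that $\psi|_\omega$ is heavy and $\psi(p_j)\in K_{p_j}$ for all $j\le t$. It is invariant under permuting $p_1,\dots,p_t$. We have shown that
\begin{equation}\label{eq:H}
\Pr\big[\psi|_\omega=\psi'|_\omega,\text{ and $H$ fails or }\psi|_A\notin K_A\big]\le2\delta .
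\end{equation}

\medskip\noindent\textbf{Step 6: the lists give a system of small boundary.}
Define
\[
w_A(b)=\Pr[H,\ \psi|_A=b\mid A],\qquad w_{A,A'}(b)=\Pr[H,\ \psi|_A=b\mid A,A'] .
\]
Apply Lemma~\ref{lem:blocks} with $I=[s]$, with $\xi$ equal to $\mathbf 1_H$ times the indicator vector of $\psi|_A$, and with $\lfloor t/s\rfloor-1$ blocks of size $s$ inside $[t]$. By symmetry, $\E\|w_{A,A'}-w_A\|_2^2\le\zeta^4$. So with probability at least $1-\eta-2\zeta^2$, the pair $(A,A')$ is rigid for the lists $K_p$, and both $\|w_{A,A'}-w_A\|_2$ and $\|w_{A',A}-w_{A'}\|_2$ are at most $\zeta$.

Fix such a pair, and let $w_A(b)\ge\delta^2$. Then $w_{A,A'}(b)>0$, so $b$ is made of listed labels and has a partner $b'$ made of listed labels. By rigidity, on the event $H$ we have $\psi|_A=b$ if and only if $\psi|_{A'}=b'$. Hence $w_{A,A'}(b)=w_{A',A}(b')$, and $|w_A(b)-w_{A'}(b')|\le2\zeta$. The same holds with $A$ and $A'$ exchanged. At most $2\ell$ pairs $(b,b')$ arise in this way.

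Choose $\theta$ uniformly from $[\delta^2,2\delta^2]$, and put $P_A=\{b:w_A(b)\ge\theta\}$. This is a system. The threshold separates each of the pairs above with probability at most $2\zeta\ell$. So some $\theta$ gives
\[
\partial P\le\eta+2\zeta^2+4\zeta\ell^2\le2\eta .
\]
Thus $P$ is tight or has height $0$. Let $Z'$ consist of the clusters given by the hosts of its at most $\ell$ atoms in the first case, and be empty in the second. Then $P_A\subseteq\bigcup_{z\in Z'}z_A$ except with probability $\ell\eta'\le\delta$. Finally,
\[
\Pr[H,\ \psi|_A\in K_A\setminus P_A]\le(2/\delta)\cdot2\delta^2=4\delta .
\]
Adding these two bounds to \eqref{eq:H} proves (c).
\end{proof}

\subsection{Constructing the Tests}\label{sec:tests}
The agreement test reads two long labelings, whereas Proposition~\ref{prop:tests} allows only $r$ field elements. We close this gap with Hadamard tables and Fourier list decoding, a standard technique from PCP constructions (see, e.g., \cite{Has01}).

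Let $U=\F^M$, with dual $U^*$, and let $\phi:U\to\F^j$ be linear, with $j\le328$. A \emph{reading of $\phi$} from tables $f_1,\dots,f_{355}:U^*\to\F$ draws independently and uniformly a functional $x_0\in U^*$, a linear map $X:U\to\F^{21}$, and vectors $\mu_1,\dots,\mu_{355}\in\F^{21+j}$. With $Y=(X,\phi)$, it \emph{accepts} a vector $(g_0,g)\in\F\times\F^{21+j}$ if
\begin{equation}\label{eq:read}
f_i(x_0+\mu_i^{\top}Y)=g_0+\mu_i\cdot g\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:read}
For any such tables there is a set $\Lambda\subseteq U$ with $|\Lambda|\le355q^{11}$ such that, for every $\phi$, with probability at least $1-q^{-4}$ the last $j$ coordinates of every accepted vector lie in $\phi(\Lambda)$.
\end{lemma}
The proof of Lemma~\ref{lem:read} is given in the appendix.

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Take $\cF$, $Z$ and $Z^*$ from Lemma~\ref{lem:cluster}. The valid labelings of a face form a vector space of bounded dimension. For a large constant $M$, fix a linear surjection from $U$ onto this space for each face, and regard elements of $U$ as labelings through it. Group $i\in[r]$ has a variable $(i,F,x)$ for every $F\in\cF$ and $x\in U^*$. Thus $V=|\cF|q^M$, and an assignment consists of $r$ tables per face.

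A test draws $F,F',\omega,A$ as in the agreement test. It draws uniform linear maps $\Phi$ from labelings of $\omega$ to $\F^{28}$, and $\Psi$ from labelings of $A$ to $\F^{300}$. It then makes two readings: one of $a\mapsto(\Phi(a|_\omega),\Psi(a|_A))$ from the first $355$ tables of $F$, and one of $a\mapsto\Phi(a|_\omega)$ from the last $355$ tables of $F'$.

A view is a vector $(g^1,g^2,g^3,g^4)\in\F^{22}\times\F^{22}\times\F^{28}\times\F^{300}$. It gives the $r$ queried variables the values that \eqref{eq:read} requires for the readings to accept $(g^1,g^3,g^4)$ and $(g^2,g^3)$, respectively. It belongs to $z$ if $g^4\in\Psi(z_A)$.

(a) Each of $F$, $F'$ and $x_0$ is uniform, so each queried variable is uniform. The family $Z$ does not depend on $M$, so $|Z|\le2^{V/\Gamma}$ once $M$ is a large enough constant.

(b) Let $y$ be the codeword of $z$. For each face choose $a_F\in U$ representing $y|_F$, and set $f_z(i,F,x)=x(a_F)$. The readings accept the true values of $(x_0,Y)$ at $a_F$ and at $a_{F'}$. These form a view with $g^3=\Phi(y|_\omega)$ and $g^4=\Psi(y|_A)$.

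(c) For $b\ne b'$ we have $\Pr[\Psi(b)=\Psi(b')=g^4]=q^{-600}$. The probability in question is therefore at most $\varepsilon+(\ell+1)^2q^{-600}\le2q^{-488}$.

(d) Fix $f$. Let $\Lambda_F$ consist of $0$ and the lists of Lemma~\ref{lem:read} for both halves of the tables of $F$, so $1\le|\Lambda_F|\le q^{12}$. Let $Z(f)$ be the set given by Lemma~\ref{lem:cluster}(c) for the strategy that picks a uniform member of $\Lambda_F$. The following statements hold with the indicated exceptions.
\begin{itemize}[nosep]
\item Except with probability $2q^{-4}$, every view that agrees with $f$ has $g^3=\Phi(a|_\omega)=\Phi(a'|_\omega)$ and $g^4=\Psi(a|_A)$ for some $(a,a')\in\Lambda_F\times\Lambda_{F'}$.
\item Except with probability $q^{24}q^{-28}$, every pair in $\Lambda_F\times\Lambda_{F'}$ with $\Phi(a|_\omega)=\Phi(a'|_\omega)$ has $a|_\omega=a'|_\omega$.
\item Except with probability $q^{24}\cdot7\delta$, every pair in $\Lambda_F\times\Lambda_{F'}$ with $a|_\omega=a'|_\omega$ has $a|_A\in z_A$ for some $z\in Z(f)$. This is because the strategy picks each pair with probability at least $q^{-24}$.
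\end{itemize}
So the test is $f$-exceptional with probability at most $10q^{-4}\le q^{-3}$.
\end{proof}

\section{Approximating the Nash Welfare within a Linear Factor}
Theorem~\ref{thm:main} leaves a gap between $\Omega(k)$ and the factor $k^2+1$ of \cite{PVYZ26}. We close it by changing the transfer rule of their local search. Algorithm~\ref{alg} charges a complement the total relative loss that it inflicts on other agents. Similar prices are used in \cite{GHLVV23} for submodular valuations.

\begin{algorithm}[ht]
\caption{Local Search with Item Prices}\label{alg}
\begin{algorithmic}[1]
\STATE $I_i\gets\emptyset$ for each agent $i$, and $\theta\gets k/(k+\frac1{m+1})$
\STATE At all times, an item in a member of $I_j$ costs $1/|I_j|$, and other items cost $0$
\WHILE{some $i$ and $T\in\mathcal L_i\setminus I_i$ have $I_i\cup\{T\}$ independent and $\mathrm{cost}(T)\le\theta/(|I_i|+1)$}
\STATE Remove every complement that meets $T$ from the other agents' sets
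\STATE $I_i\gets I_i\cup\{T\}$
\ENDWHILE
\RETURN the bundles $X_i=\bigcup_{T\in I_i}T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nash}
For binary $\SPOC_k$ agents given by their lists and value oracles, Algorithm~\ref{alg} computes a $(k+1,1)$-approximation to \maxNSW in polynomial time.
\end{theorem}
\begin{proof}
Write $u_i=|I_i|$. If each agent $j$ loses $d_j$ complements in an iteration, then $\sum_{j:d_j>0}d_j/u_j\le\mathrm{cost}(T)<1$. So no positive utility drops to $0$, and at most $n$ iterations have $u_i=0$. Every other iteration multiplies the product of the positive utilities by at least
\[
\Big(1+\frac1{u_i}\Big)\Big(1-\frac\theta{u_i+1}\Big)=1+\frac{1-\theta}{u_i}\ge1+\frac1{m(k(m+1)+1)} .
\]
This product stays in $[1,m^n]$, so the number of iterations is polynomial.

Consider the final state, and an allocation with utilities $u_i^*$ that attains \maxNSW. By the exchange property, agent $i$'s optimal bundle contains at least $u_i^*-u_i$ complements that each extend $I_i$. Each costs more than $\theta/(u_i+1)$. These complements are disjoint, and all items together cost at most $kn$. Hence
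\[
\sum_i\frac{u_i^*}{u_i+1}\le\frac{kn}\theta+\sum_i\frac{u_i}{u_i+1}\le kn+\frac n{m+1}+\frac{nm}{m+1}=(k+1)n .
\]
The AM--GM inequality gives the result.
\end{proof}

\section{Conclusions and Future Work}
For binary $\SPOC_k$ agents, subexponential communication achieves a utilitarian ratio of $\Theta(1/k)$ and, with additive term $1$, a Nash factor of $\Theta(k)$. Polynomial-time algorithms already attain both orders. We have not determined the leading constants: for the utilitarian welfare, the truth lies between the $4$ implied by \cite{Set26} and our $C$. We also do not know how fast the ratio approaches $\frac1n$ for fixed $n$, or the best ratio for pairs. Finally, our lower bounds rely on matroids without short descriptions. They say nothing about explicitly given matroids, where the only obstacle is computational.

\appendix
\section{Missing Proof from Section 2}
\begin{proof}[Proof of Lemma~\ref{lem:BH}]
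Let $\tau=1$ if $\kappa\le2\sigma-R$. Otherwise let $\tau=\lceil2R/\sigma\rceil\le3R/\sigma$, so that $\kappa\tau\le\sigma/2$. Put $g(j)=\sigma j-\kappa\binom j2$. In the second case, $g(j)\ge\sigma j/2$ for $j\le2\tau$. In both cases,
\[
g(j)\ge\kappa j\ \text{ for }j\le\tau,\qquad g(j)\ge R\ \text{ for }\tau<j\le2\tau .
\]
For $S\subseteq E$ and $J\subseteq Z\setminus Z_i$, write $E(J)=\bigcup_{z\in J}E_z$ and define
\[
h(S,J)=|S\cup E(J)|-\sum_{z\in J}(|E_z|-\sigma),\qquad\rk(S)=\min\Big\{R,\ \min_{|J|\le\tau}h(S,J)\Big\}.
\]
Inclusion--exclusion gives $h(S,J)\ge|S\setminus E(J)|+g(|J|)$. Hence $\rk(\emptyset)=0$, and $\rk(S)\le h(S,J)$ whenever $|J|\le2\tau$. Adding an element to $S$ increases $\rk(S)$ by $0$ or $1$.

We check submodularity for sets $S,S'$. If either has rank $R$, it follows from monotonicity. Otherwise let $J,J'$ attain the two minima. Then
\[
\rk(S)+\rk(S')\ge h(S\cup S',J\cup J')+h(S\cap S',J\cap J')\ge\rk(S\cup S')+\rk(S\cap S').
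\]
So $\rk$ is a matroid rank function. Taking $J=\{z\}$ gives (a). For (b), let $z\in Z_i$, $S\subseteq E_z$ and $|J|\le\tau$. Then $h(S,J)\ge|S|-\kappa|J|+g(|J|)\ge|S|$, with equality for $J=\emptyset$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:many}}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Condition on $p_I$. Let $g_j=\E[\xi\mid p_{J_j}]-\E\xi$ and $S=\sum_j\E\|g_j\|_2^2$. Each $g_j$ has mean zero, so Lemma~\ref{lem:hdx}, applied to each coordinate, gives $\E\|\sum_jg_j\|_2^2\le(1+N\lambda)S$. By Cauchy--Schwarz,
\[
S=\E\Big\langle\xi,\sum_jg_j\Big\rangle\le\sqrt{(1+N\lambda)S}.
\]
Thus $S\le1+N\lambda$. Divide by $N$ and average over $p_I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Let $\chi$ be a nontrivial additive character of $\F$. For a table $f$ and $\theta\in\F\setminus\{0\}$, expand
\[
\chi(\theta f(x))=\sum_{a\in U}c(a)\,\chi(\theta\,x(a)),\qquad\text{where }\sum_a|c(a)|^2=1 .
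\]
Call $a$ \emph{large} if $|c(a)|\ge q^{-5}$. Let $\Lambda$ collect the large elements over all tables and all $\theta$, so $|\Lambda|\le355q^{11}$.

Fix $f$ and $\theta$, and let $\varrho$ be the sum of the terms that are not large. Then $\E|\varrho|^2\le1$. The large coefficients have total modulus at most $q^5$, so $\|\varrho\|_\infty\le2q^5$ and $\E|\varrho|^4\le4q^{10}$. Put $W(\mu)=\varrho(x_0+\mu^\top Y)$. Its Fourier coefficients satisfy
\[
\sum_g|\widehat W(g)|^4=\E_{\mu,\nu,\nu'}\,W(\mu)\,\overline{W(\mu+\nu)}\,\overline{W(\mu+\nu')}\,W(\mu+\nu+\nu').
\]
Fix $\mu,\nu,\nu'$ and average over $x_0$ and $X$. Suppose that the restrictions of $\nu$ and $\nu'$ to the first $21$ coordinates are linearly independent. Then $x_0+\mu^\top Y$, $\nu^\top Y$ and $\nu'^\top Y$ are independent and uniform, and the average is $\sum_{a\text{ not large}}|c(a)|^4\le q^{-10}$. The remaining case has probability at most $2q^{-20}$. In it, each of the four points is still uniform, so H\"older's inequality bounds the average by $4q^{10}$. Altogether, $\E\sum_g|\widehat W(g)|^4\le9q^{-10}$.

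By Markov's inequality and a union bound over tables and $\theta$, except with probability $9\cdot355q^{-5}$ every coefficient of every such $W$ has modulus at most $1/q$. Fix $x_0$ and $X$ for which this holds, and let $(g_0,g)$ have its last $j$ coordinates outside $\phi(\Lambda)$. Every large $a$ has $Ya\ne g$, so $\E_\mu\chi(\theta\,\mu\cdot(Ya-g))=0$. Therefore each table satisfies
\[
\Pr_\mu\big[f(x_0+\mu^\top Y)=g_0+\mu\cdot g\big]=\frac1q\sum_{\theta\in\F}\E_\mu\,\chi\big(\theta(f(x_0+\mu^\top Y)-g_0-\mu\cdot g)\big)\le\frac2q .
\]
There are at most $q^{350}$ vectors $(g_0,g)$, so one of this kind is accepted with probability at most $q^{350}(2/q)^{355}$. The total failure probability is $O(q^{-5})$, which is at most $q^{-4}$ for large $q$.
\end{proof}
\end{document}
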